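# The Minimax Rate of Hierarchical Federated Learning with Partial Worker Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical federated learning (HFL) places cluster servers between the workers and the master, and each cluster usually reaches only a sample of its workers in a round. In the non-convex guarantee of Jiang and Zhu [2024] for this setting, the data divergences contribute a term of order $T^{-1/2}$ after $T$ master rounds. We determine the best rate that any algorithm can achieve under the same assumptions. For clusters with identical parameters, our upper and lower bounds match up to universal constants, apart from an explicit start-up term. The cost of sampling falls to order $T^{-2/3}$, and to order $T^{-1}$ on long horizons. The rate also contains a term specific to the hierarchy, which can place HFL at the geometric mean of standard FL with the cluster period and with the master period. For heterogeneous clusters, we characterize the cost of sampling by an allocation problem over time scales. The upper bounds come from a variance-reduced algorithm that evaluates gradients at forecasts of future iterates.

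## 1 INTRODUCTION

Federated learning (FL) [McMahan et al., 2017] trains one model on data held by $m$ workers. It seeks a solution of

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{j=1}^m F_j(x), \tag{1}$$

where $F_j$ is the possibly non-convex loss of worker $j$. In HFL, workers report to a nearby cluster server every $I$ local iterations, and clusters report to the master every $G$ local iterations.

Wang et al. [2022] analyzed HFL with full worker participation (FWP), separating the worker-cluster divergence from the cluster-master divergence. Jiang and Zhu [2024, Theorem 2] treated partial worker participation (PWP). With $n$ workers sampled at a time, their bound is $\mathcal O(\sqrt{I/(nGT)}+1/T)$ after optimizing the learning rates. The factor $I$ comes from the divergences. Fang et al. [2024] removed the dependence on the divergences, but only under FWP and with an extra noise term of order $T^{-2/3}$.

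These results concern particular algorithms. They leave open what the hierarchy can achieve when workers are sampled. We address that question with upper and lower bounds, summarized in Table 1.

**Table 1:** Non-convex rates for identical clusters after $T$ master rounds. Smoothness, initial gap, noise and divergences are treated as positive constants.

| Work | PWP | Lower bound | Rate |
|---|---|---|---|
| Jiang and Zhu [2024] | ✓ | × | $\mathcal O\big(\sqrt{\frac{I}{nGT}}+\frac1T\big)$ |
| Fang et al. [2024] | × | × | $\mathcal O\big(\frac1{\sqrt{mGT}}+\frac1{T^{2/3}}\big)$ |
| Theorem 1 | ✓ | ✓ | $\Theta\big(\frac1{\sqrt{nGT}}+\frac1T+\min\{(\frac I{nGT})^{2/3},\frac{I\sqrt m}{nGT}\}\big)$ |

The contributions are the following.

1. For identical clusters, we determine the minimax rate jointly in the noise, both divergences, the population and sample sizes, and both periods. There are no logarithmic factors, and the lower bound covers all randomized algorithms.
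2. We identify a cost of PWP that arises between two master aggregations and that no number of clusters can reduce.
3. For arbitrary clusters, we give an upper bound that is free of the cluster-master divergence. Under explicit conditions it is optimal up to a constant, however many different periods and divergences the clusters have.

## 2 RELATED WORKS

For standard FL, Yang et al. [2021] analyze FedAvg with PWP. SCAFFOLD [Karimireddy et al., 2020] and its momentum variant [Cheng et al., 2024] need no divergence bound. Recursive variance reduction [Fang et al., 2018, Zhou et al., 2018, Li et al., 2021] leads to sampling terms of order $T^{-2/3}$ [Patel et al., 2022] and $\sqrt m/(nT)$ [Zhao et al., 2021]. These two shapes are therefore known for a single server.

For HFL, besides the works above, Liu et al. [2020] analyze full-gradient updates. Malinovsky et al. [2022] combine regional hubs with client sampling for strongly convex problems. We know of no earlier matching bounds for non-convex HFL with PWP.

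Our estimator is a nested sum of gradient differences, as in Zhou et al. [2018]. Gradients along a predicted trajectory also appear in Liu [2026]. The forecast inequality we use is a discrete form of a classical square-function estimate [Stein, 1970]. In convex tracking, Dorn et al. [2026] use client-specific memory lengths and a lower bound with unequal clocks. Our noise term for unequal sampling ratios has the same form as their tracking quantity.

For lower bounds, we use the chains and radial map of Carmon et al. [2020], and we localize perturbations at the front of the chain as Arjevani et al. [2023] do. The idea of spreading each hidden direction weakly over all workers is due to Peng et al. [2026], who settled the finite-sum problem under individual smoothness. We give a Gaussian version that respects both divergence bounds and both communication levels. Woodworth [2021] treats one communication level with identical workers, up to logarithmic factors.

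## 3 HFL SETUP

We use the system model of Jiang and Zhu [2024]. The workers form clusters $\mathcal V_1,\dots,\mathcal V_M$ of sizes $m_i$. With $w_i=m_i/m$ and $f_i=m_i^{-1}\sum_{j\in\mathcal V_i}F_j$, we have $f=\sum_iw_if_i$.

In each of $T$ master rounds, cluster $i$ runs $\omega_i=G/I_i$ cluster rounds. In each cluster round it makes $n_i\le m_i$ fresh uniform *draws* from $\mathcal V_i$, with replacement (Strategy 1) or without (Strategy 2). Each draw is a separate run of $I_i$ stochastic gradient queries on fresh samples. Strategy 2 with $n_i=m_i$ is FWP.

Throughout, $T\ge4$ and $I_i\ge2$, and all results hold for both strategies. We write

$$n=\sum_in_i,\qquad b_i=n_i\omega_i,\qquad \rho_i=m_i/b_i,\qquad \kappa_i=n_i/m_i .$$

A query *precedes* another if it belongs to an earlier master round, to an earlier cluster round of the same cluster, or to an earlier iteration of the same draw. An *HFL algorithm* chooses each query point as a measurable function of shared random coins, the draws, and the answers to preceding queries. Its output $\hat x$ may depend on all answers. This class contains the three-sided learning rates algorithm of Jiang and Zhu.

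**Forecasts.** Our algorithm takes steps $s=0,\dots,N-1$, each lasting $B$ master rounds, with $x_s=0$ for $s\le0$. Fix a set $\mathcal J\ni0$ of at most three nonnegative integers. For each level $l\ge0$, let $q_l$ be the largest power of two not exceeding $1+\operatorname{dist}(l,\mathcal J)$. Put

$$e_l=2^l/q_l,\qquad d_l=2^{l+1}-2,\qquad [s]_l=e_l\lfloor s/e_l\rfloor,\qquad\tau_l=2^lB .$$

Then $q_l\le l+1$, $e_l$ divides $e_{l+1}$, and $\sum_lq_l^{-2}\le12$. The level-$l$ forecast of $x_s$ is

$$y_s^l=2x_{[s]_l-d_l}-x_{[s]_l-2d_l}.$$

In particular, $y_s^0=x_s$, and $y_s^l=0$ for large $l$.

The *request* $(l,[s]_l)$ asks cluster $i$ for an estimate $D^l_{i,s}$ of $\nabla f_i(y_s^l)-\nabla f_i(y_s^{l+1})$. Its *window* is the $2^l$ steps starting at step $[s]_l-d_l$, when both points are already known. If $[s]_l-d_l\le0$, both points are zero and we set $D^l_{i,s}=0$. Only levels with $\tau_l\le T$ have nonzero requests.

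**Serving requests.** Let $\pi_i$ be the largest power of two not exceeding $I_i/2$. Each cluster round provides $\pi_i$ *slots*, numbered consecutively over time. In a slot, every draw computes one stochastic gradient difference, using two queries.

Level $l$ receives $q_l$ residue classes of slots modulo $16q_l^3$. These moduli are powers of two and the total density is at most $3/4$, so the classes can be chosen disjoint, greedily in order of increasing modulus. Successive level-$l$ requests use the $q_l$ classes cyclically. Requests sharing a class then have disjoint windows. The cluster averages the differences first within each worker and then over the distinct workers that served the request.

**Modes.** The estimates are combined with weights $w_{il}$ in one of two ways.

- In *master mode*, the master holds the iterates and $B\ge256$ is an integer. We set $w_{il}=w_i\mathbf 1\{l\ge l_i\}$ for integers $l_i\ge0$ with $\sum_iw_i2^{l_i}\le3$.
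- In *cluster mode*, all $\omega_i$ equal $\omega$, cluster 1 holds the iterates, and $B\omega\ge256$ is an integer. We set $w_{il}=\mathbf 1\{i=1\}$ if $\tau_l<4$, and $w_{il}=w_i$ otherwise. Requests with $\tau_l\ge4$ travel through the master and use only the complete master rounds in their window. These cover at least half of it.

> **Algorithm 1: HFL with Forecast Gradients**
>
> 1. For $2\lfloor T/4\rfloor$ master rounds, query at $0$. Average within workers and then over distinct workers to estimate each $\nabla f_i(0)$. Let $\hat g$ be the $w_i$-weighted sum.
> 2. (Optional test.) If some worker has not been drawn, output $0$.
> 3. Set $N=\lfloor T/(2B)\rfloor$. If $N=0$, output $0$.
> 4. For $s=0,\dots,N-1$, serve the open requests and set
> $$v_s=\hat g+\sum_l\sum_iw_{il}D_{i,s}^l,\qquad x_{s+1}=x_s-\eta v_s .$$
> 5. Output one of $x_0,\dots,x_{N-1}$ uniformly at random.

## 4 CONVERGENCE ANALYSIS

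The assumptions are those of Jiang and Zhu [2024].

**Assumption 1 (Smoothness).** Each $\nabla F_j$ is $L$-Lipschitz.

**Assumption 2 (Unbiasedness).** $\mathbb E\nabla F_j(x,\xi)=\nabla F_j(x)$.

**Assumption 3 (Variance).** $\mathbb E\|\nabla F_j(x,\xi)-\nabla F_j(x)\|^2\le\sigma^2$.

**Assumption 4 (Divergences).** For all $x$, $i$ and $j\in\mathcal V_i$, we have $\|\nabla f_i(x)-\nabla f(x)\|\le\epsilon$ and $\|\nabla F_j(x)-\nabla f_i(x)\|\le\epsilon_i$.

We allow $\epsilon$ and $\epsilon_i$ to be infinite, with $\infty\cdot0=0$. Let $f(0)-\inf f\le\Delta$ and $A=L\Delta>0$. The minimax error is

$$\mathcal E=\inf_{\text{HFL algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat x)\|^2,$$

where instances may have any finite dimension. Outputting $0$ shows that $\mathcal E\le2A$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

Let $\beta_i\le e^{-\lfloor T/4\rfloor/\rho_i}$ be the probability that a given worker of cluster $i$ is missed for $\lfloor T/4\rfloor$ master rounds. The start-up phase contributes the terms $\Lambda$ and $\bar\nu$, defined by

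$$\Lambda=\min\Big\{\sum_i\frac{w_i^2\epsilon_i^2\beta_i}{b_iT},\ A\sum_im_i\beta_i\Big\},\qquad \nu_i=\frac{\sigma^2}{m\kappa_iGT},\qquad\bar\nu=\sum_iw_i\nu_i .$$

The term $\Lambda$ vanishes under FWP and otherwise decays exponentially in $T$.

### 4.1 HFL WITH IDENTICAL CLUSTERS

Suppose $(m_i,n_i,I_i,\omega_i,\epsilon_i)=(m_0,n_0,I,\omega,\zeta)$ for all $i$. The losses may still differ across clusters. Define

$$S(b,P)=\min\Big\{\zeta^2,\ \Big(\frac{A\zeta}{bT}\Big)^{2/3},\ \frac{A\sqrt P}{bT}\Big\}.$$

**Theorem 1.** *Let Assumptions 1–4 hold with $M,m_0\ge2$, and put*

$$\begin{aligned}\mathcal R={}&\sqrt{\frac{A\sigma^2}{nGT}}+S\big(n\omega,\min\{m,n\omega T\}\big)+S\big(n_0\omega,\min\{m_0,n_0\omega\}\big)\\&+\min\Big\{\frac AT,\ \epsilon^2+\sqrt{\frac{A\sigma^2}{n_0GT}}\Big\}+\min\Big\{\frac A{\omega T},\ \zeta^2+\sqrt{\frac{A\sigma^2}{GT}}\Big\}+\frac A{GT}.\end{aligned}\tag{2}$$

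*Then $\min\{A,\mathcal R\}\lesssim\mathcal E\lesssim\min\{A,\mathcal R+\Lambda\}$. If $\Lambda\le A/(\omega T)$, then*

$$\mathcal E\asymp\min\{A,\mathcal R\}.$$

*This condition holds for every $T$ if $\zeta^2\le nA$, and for all large $T$ whatever $\zeta$ is.*

*Proof.* See Appendix C. The upper bound takes the best of master mode, cluster mode and serial SGD. The lower bound hides a chain of directions behind gradient noise, differences between workers, or differences between clusters. ∎

**Remark 1.** The first two terms of (2) are the costs of noise and sampling for the whole system. The last three are the costs of limited master rounds, cluster rounds and local iterations. The third term is specific to the hierarchy. Between two master aggregations, a cluster can track changes in the gradient only through its own $n_0\omega$ draws. This term does not decrease with $M$.

**Corollary 1.** *Let $\sigma=\epsilon=0$, $\zeta^2=A$, $n_0=1$, $M\ge m_0\ge\omega\ge2$ and $T\ge\sqrt\omega$. With $GT$ local iterations in total, the minimax errors have the following orders.*

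| All aggregation at period $G$ | HFL with periods $(G,I)$ | All aggregation at period $I$ |
|---|---|---|
| $A/T$ | $A/(\sqrt\omega\,T)$ | $A/(\omega T)$ |

*Proof.* Apply Theorem 1 with $(G,I,T)$ replaced by $(G,G,T)$, $(G,I,T)$ and $(I,I,\omega T)$. ∎

**Remark 2.** Wang et al. [2022] sandwich their bound for hierarchical SGD between two single-level bounds. Corollary 1 shows that the optimal rate can lie strictly inside the corresponding sandwich. The middle rate is attained in cluster mode, where all clusters maintain the slow levels of the estimator and one cluster maintains the fast levels.

### 4.2 HFL WITH HETEROGENEOUS CLUSTERS

Now let $m_i,n_i,I_i,\epsilon_i$ be arbitrary. Let $\mathcal D_i$ be the set of time scales $\tau\in\{1,2,4,\dots\}$ with $\tau\le\min\{T,\rho_i/2\}$. Define

$$V(u)=\max_{u_\tau\ge0,\ \sum_\tau u_\tau\le u}\ \sum_i\frac{w_i^2}{b_i}\sum_{\tau\in\mathcal D_i}\min\Big\{\tau u_\tau,\frac{\epsilon_i^2}\tau\Big\},\qquad \mathcal S=\inf_{u>0}\Big\{V(u)+\frac{A^2}{T^2u}\Big\}.$$

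Informally, $u$ measures the squared speed of the iterates, and $V(u)$ is the largest sampling error obtained by dividing it among time scales. Also put

$$\mathcal N=\sum_iw_i\sqrt{A\nu_i},\qquad\lambda=\log_2\frac{2\kappa_{\max}}{\kappa_{\min}},\qquad\chi=\max\Big\{1,\max_i\frac{(\log_2\rho_i)^3}{I_i}\Big\}.$$

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) For every $\epsilon\in[0,\infty]$, Algorithm 1 in master mode can be tuned so that*

$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac AT+\chi^3\mathcal S+\min\big\{\lambda^{3/2}\mathcal N,\sqrt{A\bar\nu}\big\}+\bar\nu+\Lambda .$$

*(b) If $\max_iw_i\le\frac12$, $\max_i\nu_i\le A$ and $\epsilon^2\min_iw_i^2\ge A/T+\mathcal S+\mathcal N$, then*

$$\mathcal E\gtrsim\frac AT+\mathcal S+\frac{\mathcal N}\lambda .$$

*Proof.* See Appendix D. The forecasts make all time scales share one movement budget. The lower bound divides the same budget among independent chains, one for each scale. ∎

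**Corollary 2.** *In the setting of (b), suppose that $\Lambda\le A/T$, that $\chi=\mathcal O(1)$, and that $\sigma=0$ or $\lambda=\mathcal O(1)$. Then $\mathcal E\asymp A/T+\mathcal S+\mathcal N$.*

*Proof.* Combine (a) and (b), noting that $\nu_i\le A$ gives $\bar\nu\le\mathcal N$. ∎

**Corollary 3.** *Let $\Theta=\max_\tau\tau\sum_{i:\tau\in\mathcal D_i}w_i^2/b_i$. Then*

$$\mathcal S\lesssim\min\Big\{\Big(\frac AT\sum_{i:\mathcal D_i\ne\emptyset}\frac{w_i^2\epsilon_i}{b_i}\Big)^{2/3},\ \frac{A\sqrt\Theta}T\Big\}.$$

*If all $\epsilon_i=\infty$, then $\mathcal S=2A\sqrt\Theta/T$.*

*Proof.* Summing two geometric series gives $\sum_\tau\min\{\tau u,\epsilon_i^2/\tau\}\le4\epsilon_i\sqrt u$. Also $V(u)\le\Theta u$, with equality when all $\epsilon_i=\infty$. Optimize over $u$. ∎

**Remark 3.** The quantity $\Theta$ is a maximum over scales rather than a sum, and it stays bounded as $T$ grows. Hence the last two conditions in (b) hold for all large $T$ whenever $\epsilon>0$.

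### 4.3 THE COST OF DIVERGENCE

For every admissible choice of learning rates, the bound of Jiang and Zhu [2024, Theorem 2] is at least a constant times

$$\frac AT+\sqrt{A\bar\nu}+\sqrt{\frac{AH}T},\qquad H=\sum_i\frac{w_i^2\alpha_i(\epsilon_i^2+\epsilon^2)}{b_i}. \tag{3}$$

Here $\alpha_i=1$ for Strategy 1 and $\alpha_i=(m_i-n_i)/(m_i-1)$ for Strategy 2.

When $\chi=\mathcal O(1)$, the bound of Theorem 2(a), capped at $2A$, never exceeds a constant times (3). Indeed, $\mathcal D_i\neq\emptyset$ forces $\alpha_i\ge\frac12$, so Corollary 3 and Cauchy–Schwarz give

$$\mathcal S\lesssim(A/T)^{2/3}H^{1/3}\le A/T+\sqrt{AH/T}.$$

The start-up terms are handled by $\beta_i\le\alpha_i$ and $\min\{A,x\}\le\sqrt{Ax}$.

For every $\chi$, the $T^{-1/2}$ divergence term of (3) is replaced by a term of order $1/T$ that stays finite when both divergences are unbounded.

## 5 DISCUSSION

**Scope:** The bounds describe the best algorithm for the HFL protocol, not hierarchical FedAvg. Algorithm 1 is tuned with the problem parameters and sends several vectors per message. Its workers keep no state between draws. The lower bounds use high-dimensional instances.

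**Remaining Gaps:** We do not prove a lower bound matching $\Lambda$. For heterogeneous clusters, the factors $\chi^3$ and $\lambda^{5/2}$ separate the two sides of Theorem 2. Its lower bound also excludes a dominant cluster and very small $\epsilon$.

## 6 CONCLUSION

Apart from a start-up term, we have determined the minimax rate of non-convex HFL with PWP for identical clusters, and for heterogeneous clusters under explicit conditions. Data divergence need not affect the $T^{-1/2}$ term. The benefit of cluster aggregation is limited by the number of workers that one cluster sees between master rounds.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $A$ | $L\Delta$ |
| $w_i,\ \kappa_i$ | weight and sampling ratio of cluster $i$ |
| $b_i,\ \rho_i$ | draws per master round, and $m_i/b_i$ |
| $B,\ N$ | master rounds per step, and number of steps |
| $y_s^l,\ \tau_l$ | level-$l$ forecast, and window length in master rounds |
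| $\Lambda,\ \bar\nu$ | start-up errors from sampling and from noise |

## B PRELIMINARY OF PROOF

### B.1 TOOLS FOR THE UPPER BOUNDS

**Lemma 1 (Averaging over distinct workers).** *Make $b$ draws, in whole cluster rounds, from $P$ workers. A draw of worker $j$ returns $g_j$ plus noise. Given the draws, the noises are independent and centered, with variance at most $v$. Let $\bar g=P^{-1}\sum_jg_j$ and $P^{-1}\sum_j\|g_j-\bar g\|^2\le r$. Averaging within workers and then over distinct workers gives an unbiased estimate of $\bar g$ with variance*

$$\lesssim\frac rb\min\{1,P/b\}^2+\frac vb .$$

*If the rounds form two equal halves, the factor $\min\{1,P/b\}^2$ can be replaced by the probability that one half misses a given worker.*

*Proof.* The case $P=1$ is immediate, so let $P\ge2$. Let $c_j$ count the draws of $j$, and let $U$ count the distinct workers drawn. Given $U$, the set of these workers is uniform. The estimate is therefore unbiased, with variance at most

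$$2r\,\mathbb E\Big[\frac1U-\frac1P\Big]+v\,\mathbb E\Big[\frac1{U^2}\sum_{j:c_j>0}\frac1{c_j}\Big].$$

Two different draws coincide with probability at most $1/P$. By Cauchy–Schwarz,

$$\mathbb E[1/U]\le b^{-2}\,\mathbb E\sum_jc_j^2\le1/b+1/P .$$

The same argument applies to the number $U_1$ of distinct workers in the first $b_1=\lceil b/2\rceil$ draws.

Let $\beta$ be the probability that a worker missed by these draws is also missed by the rest. Then $\beta\le(1-1/P)^{b-b_1}\lesssim\min\{1,P/b\}^2$. Since $U\ge U_1$,

$$\mathbb E\Big[\frac1U-\frac1P\Big]\le\mathbb E\frac{P-U}{PU_1}\le\beta\,\mathbb E\Big[\frac1{U_1}-\frac1P\Big]\le\frac{2\beta}b .$$

This proves both forms of the sampling term.

If $b\le2P$, the coefficient of $v$ is at most $\mathbb E[1/U]\le3/b$. If $b>2P$, a union bound over subsets gives $\Pr(U\le P/2)\le2^{P-b}\le2^{-b/2}$. Each $c_j$ is binomial with mean $b/P$, so $\mathbb E[\mathbf 1\{c_j>0\}/c_j]\le2\mathbb E[1/(c_j+1)]\le2P/b$. The coefficient is then at most $2^{-b/2}+8/b$. ∎

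**Lemma 2 (Forecast errors).** *Every trajectory satisfies*

$$\sum_{l\ge0}4^{-l}\sum_{s<N}\|x_s-y_s^l\|^2\lesssim\mathcal P:=\sum_{s<N}\|x_{s+1}-x_s\|^2 .$$

*Proof.* Set $x_s=x_N$ for $s>N$, and let $\tilde y_s^l=2x_{s-d_l}-x_{s-2d_l}$. The squared increments of $\tilde y^l$ sum to at most $9\mathcal P$. Since $y_s^l=\tilde y^l_{[s]_l}$, Cauchy–Schwarz gives $\sum_s\|\tilde y_s^l-y_s^l\|^2\le9e_l^2\mathcal P$. This part is controlled by $\sum_l4^{-l}e_l^2=\sum_lq_l^{-2}\le12$.

The sequence $x_s-\tilde y_s^l$ is obtained from the increments $x_s-x_{s-1}$ by the Fourier multiplier $(1-e^{-\mathrm id_lt})^2/(1-e^{-\mathrm it})$, for $|t|\le\pi$. Its squared modulus is $\lesssim\min\{16^lt^2,t^{-2}\}$. For $t\neq0$,

$$\sum_l4^{-l}\min\{16^lt^2,t^{-2}\}=\sum_l\min\{4^lt^2,(4^lt^2)^{-1}\}\le\tfrac83 .$$

Parseval's identity completes the proof. ∎

Below, sums over levels are restricted to $\tau_l\le T$. Put $\chi_{il}=\max\{1,q_l^3/I_i\}$ and

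$$\phi_l(u)=\sum_i\frac{w_{il}^2\chi_{il}^3}{b_i}\min\Big\{1,\frac{\rho_i}{\tau_l}\Big\}^2\min\Big\{\tau_lu,\frac{\epsilon_i^2}{\tau_l}\Big\}.$$

**Lemma 3 (Convergence of Algorithm 1).** *In master mode, let $z\ge A/T$, and let $B$ be the least power of two that is at least $256zT/A$. In cluster mode, let $z\ge A/(\omega T)$ and $B=\lceil256z\omega T/A\rceil/\omega$. Suppose that*

$$\sum_l\phi_l(u_l)\lesssim z\quad\text{whenever } u_l\ge0\text{ and }\sum_lu_l\le\frac{A^2}{T^2z},\tag{4}$$

$$\frac{A\sigma^2}{GT}\sum_{i,l}\frac{w_{il}^2(l+1)^3}{n_i2^l}\lesssim z^2 .\tag{5}$$

*Take $\eta=c/L$ for a small enough universal $c$. Use the optional test when the second entry of $\Lambda$ is the smaller one. Then $\mathbb E\|\nabla f(\hat x)\|^2\lesssim z+\bar\nu+\Lambda$, with an additional $\epsilon^2$ in cluster mode.*

*Proof.* We have $B\asymp zT/A$. If $N=0$, then $z\gtrsim A$ and the claim is trivial. Otherwise $A/N\lesssim z$.

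Condition on the start-up phase. Write $\langle\cdot\rangle$ for expectation averaged over $s<N$, and put

$$X=\langle\|v_s\|^2\rangle,\qquad u_l=L^2\tau_l^{-2}\langle\|y_s^l-y_s^{l+1}\|^2\rangle .$$

These are finite, by induction on $s$. Lemma 2 gives $B^2\sum_lu_l\lesssim c^2X$.

*One request.* A level-$l$ request has at least $\omega_i\tau_l/2\ge128\cdot2^l\ge16q_l^3$ usable cluster rounds. If $\pi_i\ge16q_l^3$, it gets $\pi_i/(16q_l^3)$ slots in each of them. Otherwise it gets one slot every $16q_l^3/\pi_i$ rounds. It is thus served by $b'\gtrsim b_i\tau_l/\chi_{il}$ draws, each averaging $k$ differences, where $b'k\gtrsim n_iG\tau_l/q_l^3$.

Apply Lemma 1 with $v=2\sigma^2/k$ and $r=\min\{L^2\|y_s^l-y_s^{l+1}\|^2,4\epsilon_i^2\}$. Given the history at the start of the window, the cluster estimates are independent and unbiased. Hence $\sum_iw_{il}D_{i,s}^l$ has conditional variance

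$$\lesssim\phi_l\big(L^2\tau_l^{-2}\|y_s^l-y_s^{l+1}\|^2\big)+\sum_i\frac{w_{il}^2q_l^3\sigma^2}{n_iG\tau_l}.$$

*Summing the levels.* For fixed $s$, the level-$(l+1)$ window ends at step $[s]_{l+1}-d_l-1$, before the level-$l$ window starts. The errors are therefore martingale differences in order of decreasing $l$, and their variances add.

Each $\phi_l$ is concave and vanishes at zero. Rescaling in (4) gives

$$\sum_l\phi_l(u_l)\lesssim z+B^2\sum_lu_l\lesssim z+c^2X .$$

By Jensen's inequality and (5), the averaged variance of the sum of all levels is $\lesssim z+c^2X$.

*Bias.* Replace all estimates in $v_s$ by their exact values, so that the sum telescopes. In master mode the result is $\sum_iw_i\nabla f_i(y_s^{l_i})$. By Minkowski's inequality and Lemma 2, its mean squared distance from $\nabla f(x_s)$ is $\lesssim(\sum_iw_i2^{l_i})^2c^2X\lesssim c^2X$.

In cluster mode the result is $\nabla f_1(x_s)-\nabla f_1(y)+\nabla f(y)$ for a forecast $y$. This is within $2\epsilon$ of $\nabla f(x_s)$.

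*Descent.* For $c\le\frac12$, smoothness gives

$$f(x_{s+1})\le f(x_s)-\tfrac\eta2\|\nabla f(x_s)\|^2-\tfrac\eta4\|v_s\|^2+\tfrac\eta2\|v_s-\nabla f(x_s)\|^2 .$$

Summing over $s$, we obtain, for a universal $C$,

$$\langle\|\nabla f(x_s)\|^2\rangle+\frac X2\le\frac{2A}{cN}+C\big(z+c^2X+\|\hat g-\nabla f(0)\|^2\big),$$

with an additional $C\epsilon^2$ in cluster mode. Choose $c$ with $Cc^2\le\frac12$ to remove $X$.

*Start-up.* Without the test, Lemma 1 gives $\mathbb E\|\hat g-\nabla f(0)\|^2\lesssim\bar\nu+\sum_iw_i^2\epsilon_i^2\beta_i/(b_iT)$. With the test, the algorithm stops with probability at most $\sum_im_i\beta_i$, and its error is then at most $2A$. If it continues, $\hat g$ has no sampling error, and its noise contributes $\lesssim\bar\nu$ in expectation. ∎

### B.2 TOOLS FOR THE LOWER BOUNDS

Let $h(v)=v/\sqrt{1+\|v\|^2}$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\lesssim\psi$.

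In this subsection $x=(x_1,\dots,x_{K'})$ has blocks in $\mathbb R^D$, called *links*. Given unit vectors $\theta_k\in\mathbb R^D$, put

$$t_k=\langle\theta_k,h(x_k)\rangle,\qquad p_0=1,\quad p_k=\psi(t_k),\qquad\Sigma_k=\sum_{r\ge k}p_r,$$

$$\Phi(x)=\tfrac12\|x\|^2-\sum_{k=1}^{K'}p_{k-1}(1+t_k),\qquad \Psi(x;z)=\sum_{k=1}^{K'}p_{k-1}e^{-\Sigma_k}\langle z_k,h(x_k)\rangle .$$

**Lemma 4 (The chain).**

1. *$\|\nabla^2\Phi\|\lesssim1$ and $\Phi(0)-\inf\Phi\le2K'$.*
2. *$\|\nabla\Psi\|+\|\nabla^2\Psi\|\lesssim\max_k\|z_k\|$.*
3. *If $t_{K'}\le\frac14$, then $\|\nabla\Phi(x)\|\ge\frac15$.*
4. *If $t_r\le\frac18$ for all $r\ge k$, then the gradient of $\delta\Phi-\Psi$ at $x$ is unchanged when the functions $p_r$, $r\ge k$, are replaced by zero. This truncated function depends on $\theta$ and $z$ only through $(\theta_r,z_r)_{r<k}$ and $\delta\theta_k+z_k$.*

*Proof.* For $\|z\|\le1$, the function $\langle z,h(\cdot)\rangle$ and its first two derivatives are universally bounded. Part 1 follows because $|t_k|<1$ and each summand involves at most two adjacent links.

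For part 2, assume $\max_k\|z_k\|\le1$. We have $\|\nabla p_k\|\lesssim\sqrt{p_k}$. The $p_k$ depend on separate links, so $\|\nabla\Sigma_k\|^2\lesssim\Sigma_k$ and $\|\nabla^2\Sigma_k\|\lesssim1$. Thus $e^{-\Sigma_k}$ and its first two derivatives are $\lesssim e^{-\Sigma_k/2}$.

The factor $p_{k-1}\langle z_k,h(x_k)\rangle$ involves only links $k-1$ and $k$. Its value, gradient and Hessian are $\lesssim p_{k-1}$, $\sqrt{p_{k-1}}$ and $1$, respectively.

Put $c_k=p_{k-1}e^{-\Sigma_k/2}$. Since $\Sigma_{k-1}-\Sigma_k=p_{k-1}\le1$,

$$\sum_kc_k\le\sqrt e\int_0^\infty e^{-t/2}\,dt=2\sqrt e .$$

For a unit vector $v$, put $r_k^2=\|v_{k-1}\|^2+\|v_k\|^2$, with $v_0=0$. The product rule gives

$$|\langle\nabla\Psi,v\rangle|+|v^\top\nabla^2\Psi v|\lesssim\sum_k(r_k^2+r_k\sqrt{c_k}+c_k)\lesssim1 .$$

For part 3, take the first $k$ with $t:=t_k\le\frac14$, and put $R=\sqrt{1+\|x_k\|^2}$. Since $p_{k-1}=1$ and $\psi'\ge0$,

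$$\nabla_{x_k}\Phi=x_k-\alpha\,\frac{\theta_k-th(x_k)}R\quad\text{for some }\alpha\ge1 .$$

Using $1-t^2-t/R^2\ge0$, we get

$$\langle\nabla_{x_k}\Phi,h(x_k)-\theta_k\rangle=R(1-t)-\frac1R+\frac\alpha R\Big(1-t^2-\frac t{R^2}\Big)\ge R(1-t)-\frac{t^2}R-\frac t{R^3}.$$

This is at least $1$ for $t\le0$, and at least $1-2t-t^2\ge\frac7{16}$ for $0\le t\le\frac14$. Now use $\|h(x_k)-\theta_k\|\le2$.

For part 4, both $p_r$ and $\nabla p_r$ vanish at $x$ for $r\ge k$. After truncation, the summands beyond $k$ disappear. The $k$-th becomes $-p_{k-1}(\delta+\langle\delta\theta_k+z_k,h(x_k)\rangle)$. ∎

A *design* consists of nonnegative amplitudes $\mu_i,a_i,a,\varsigma$ with $\delta:=\sum_iw_i\mu_i>0$. Put $\Gamma=a+\max_i(\mu_i+a_i)$. Given a scalar signal $\vartheta$, worker $j\in\mathcal V_i$ holds

$$Y_j=\mu_i\vartheta+a\Big(g_i'-\sum_rw_rg_r'\Big)+a_i\Big(g_j-\frac1{m_i}\sum_{r\in\mathcal V_i}g_r\Big).\tag{6}$$

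Each query to $j$ observes $Y_j+\varsigma\xi$ with a fresh $\xi$. All of $g,g',\xi$ are independent standard Gaussians.

For fixed draws, the observations of a set $Q$ of queries are Gaussian, with some mean $\vartheta\boldsymbol\mu$ and covariance $\mathbf C$. Their *information* is $\mathcal I(Q)=\boldsymbol\mu^\top\mathbf C^+\boldsymbol\mu$, taken to be infinite if $\boldsymbol\mu$ is outside the range of $\mathbf C$. The likelihood ratio of $\vartheta=\pm1$ against $\vartheta=0$ has second moment $e^{\mathcal I(Q)}$. We use three cases.

- **Noise mask** ($a=a_i=0$). Each query in cluster $i$ contributes $\mu_i^2/\varsigma^2$.
- **Worker mask** ($a=\varsigma=0$). The values of $U_i$ distinct workers of cluster $i$ have covariance $a_i^2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/m_i)$. If $U_i\le m_i/2$, they contribute $\mu_i^2U_i/(a_i^2(1-U_i/m_i))\le2U_i\mu_i^2/a_i^2$. Clusters with $\mu_i=0$ contribute nothing.
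- **Cluster mask** ($a_i=\varsigma=0$). If $Q$ lies in one cluster with $w_i\le\frac12$, then $\mathcal I(Q)\le4\mu_i^2/a^2$.

A *staging* assigns to each query a stage in $\{1,\dots,K\}$, nondecreasing along precedence. It is *admissible* if, for every query and all draws, the preceding queries of the same stage have information at most $1/256$.

**Lemma 5 (Hiding).** *Take finitely many designs, each with an admissible staging. Suppose that, summing over the designs,*

$$\sum K\delta\Gamma\lesssim A,\quad\sum\varsigma^2\lesssim\sigma^2,\quad\sum a_i^2\lesssim\epsilon_i^2\ \text{ for each }i,\quad\sum\big(a+\max_i|\mu_i-\delta|\big)^2\lesssim\epsilon^2 .$$

*Then $\mathcal E\gtrsim\sum\delta^2$.*

*Proof.* We first treat one design, using $K'=K+1$ links.

*The instance.* Independently for each link, draw $\theta_k$ uniformly from $\{\pm D^{-1/2}\}^D$. Generate $Y_{j,k}$ by (6), with signal $\theta_k$ and $N(0,\mathrm{Id}/D)$ vectors in place of the scalar Gaussians. Put $z_{j,k}=Y_{j,k}-\delta\theta_k$, so that $\sum_jz_{j,k}=0$. With $\ell=C\Gamma/L$ for a large universal $C$, define

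$$F_j(x,\xi)=\ell\big[\delta\Phi(x/\ell)-\Psi(x/\ell;z_j+\varsigma\xi)\big],$$

where the blocks of $\xi$ are independent $N(0,\mathrm{Id}/D)$ vectors. Since $\Psi$ is linear in its second argument, the oracle is unbiased and $f(x)=\ell\delta\Phi(x/\ell)$.

As $D\to\infty$, all vectors $g,g'$ have norm at most $2$ with probability tending to one, and $\mathbb E\max_k\|\xi_k\|^2\to1$. On that event, and for large $D$, Lemma 4 gives the following.

- Each $F_j$ is $L$-smooth, and the initial gap is $\lesssim K\delta\Gamma/L$.
- The oracle variance is $\lesssim\varsigma^2$.
- The worker-cluster divergences are $\lesssim a_i$.
- The cluster-master divergence is $\lesssim a+\max_i|\mu_i-\delta|$.

*The truncated run.* Run the algorithm while answering each stage-$k$ query with the truncation at $k$ from Lemma 4(4). Regard the output as a query of stage $K+1$. Condition on the coins and the draws, and evaluate all $t_r$ at the query point divided by $\ell$.

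Fix a query of stage $k$. For $r>k$, its point is independent of $\theta_r$. Hoeffding's inequality gives $\Pr(t_r>\frac18)\le e^{-D/128}$.

For $r=k$, condition also on all variables of earlier links, including their oracle noises. The point is then a function of the observations $Y_{j,k}+\varsigma\xi_k$ made by preceding queries of the same stage. If these observations had zero signal, the point would be independent of $\theta_k$, and the same Hoeffding bound would hold. The true likelihood ratio has second moment at most $e^{D/256}$, by admissibility and independence of the $D$ coordinates. Cauchy–Schwarz yields

$$\Pr(t_k>\tfrac18)\le\big(e^{-D/128}e^{D/256}\big)^{1/2}=e^{-D/512}.$$

The numbers of queries and links do not depend on $D$. So with probability tending to one, none of these events occurs. Lemma 4(4) and induction along precedence then show that the true and truncated runs coincide. Lemma 4(3) gives $\|\nabla f(\hat x)\|\ge\delta/5$.

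*Several designs.* Add independent instances on orthogonal sets of coordinates. Smoothness is preserved. Gaps, variances, squared divergences and squared gradient norms add. The argument above applies to each summand after conditioning on the others and on their oracle noises.

Finally, multiply all amplitudes by a small universal constant. This leaves the information unchanged and makes the parameter constraints hold exactly. For large $D$, averaging gives a fixed valid instance on which $\|\nabla f(\hat x)\|^2\gtrsim\sum\delta^2$ with probability at least $\frac12$. ∎

As a first application, take the cluster mask with $\mu_i=\delta$ and $a=32\delta$, and let the stages be the master rounds. Within a master round, a query is preceded only by queries of its own cluster. Lemma 5 gives

$$\mathcal E\gtrsim\min\{\epsilon^2,A/T\}\qquad\text{if }\max_iw_i\le\tfrac12 .\tag{7}$$

## C PROOF OF THEOREM 1

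Write $(b_g,P_g)=(n\omega,\min\{m,n\omega T\})$ and $(b_c,P_c)=(n_0\omega,\min\{m_0,n_0\omega\})$.

### C.1 UPPER BOUND

Here $\bar\nu=\sigma^2/(nGT)$. If $\bar\nu>A$, then $\mathcal R>A$ and the bound is trivial. So assume $\bar\nu\le A$, which gives $\bar\nu\le\mathcal R$.

Let $S'$ be $S$ without its first entry. By the weighted AM–GM inequality, $(A\zeta/(bT))^{2/3}\le\zeta^2+A/(bT)$. Hence $S'\le S+A/(\omega T)$ for both pairs $(b,P)$.

We apply Lemma 3 with the targets

$$\begin{aligned}z&=\frac AT+\sqrt{\frac{A\sigma^2}{nGT}}+S'(b_g,P_g)&&\text{in master mode, with all }l_i=0,\\ z&=\frac A{\omega T}+\sqrt{\frac{A\sigma^2}{n_0GT}}+S'(b_g,P_g)+S'(b_c,P_c)&&\text{in cluster mode.}\end{aligned}$$

Condition (5) holds because $\sum_l(l+1)^32^{-l}<\infty$. Condition (4) is trivial if $\zeta=0$, so let $\zeta>0$ and $u=A^2/(T^2z)$.

Use the pair $(b_g,P_g)$ for levels served by all clusters, and $(b_c,P_c)$ for levels served by cluster 1 alone. These levels have $\tau_l\le T$ and $\tau_l<4$, respectively. In both cases,

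$$\phi_l(u_l)\le\frac{16q_l^9}b\min\Big\{1,\frac P{b\tau_l}\Big\}^2\min\Big\{\tau_lu,\frac{\zeta^2}{\tau_l}\Big\}\le16q_l^9\,\frac{u\tau^*}b\min\Big\{\frac{\tau_l}{\tau^*},\frac{\tau^*}{\tau_l}\Big\},$$

where $\tau^*=\min\{P/b,\zeta/\sqrt u\}$.

For each pair in use, put into $\mathcal J$ the integer $l^*\ge0$ that minimizes $|\log_2(\tau_{l^*}/\tau^*)|$. Then $q_l\le1+|l-l^*|$, and the last minimum above is at most $2^{1-|l-l^*|}$. The levels using this pair therefore contribute

$$\lesssim\frac{u\tau^*}b=\min\Big\{\frac{A^2P}{b^2T^2z},\frac{A\zeta}{bT\sqrt z}\Big\}\le z,$$

because $z\ge S'(b,P)$. This proves (4).

We also need serial SGD. Pass the iterate to the first draw of cluster 1 in every cluster round, which gives $GT$ steps. The gradient bias is at most $\epsilon+\zeta$, so for $\eta\le1/L$,

$$\mathbb Ef(x^+)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac\eta2(\epsilon+\zeta)^2+\tfrac12L\eta^2\sigma^2 .$$

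Summing and optimizing $\eta$ bounds the error of a random iterate by $\lesssim\epsilon^2+\zeta^2+A/(GT)+\sqrt{A\sigma^2/(GT)}$.

Now choose among the three methods.

- If the fourth term of (2) equals $A/T$, master mode has error $\lesssim\mathcal R+\Lambda$.
- Otherwise, if the fifth term equals $A/(\omega T)$, cluster mode has error $\lesssim\mathcal R+\Lambda$.
- Otherwise, serial SGD has error $\lesssim\mathcal R$.

In the first two cases $\mathcal R\ge A/(\omega T)$, so $\Lambda$ is absorbed under the stated condition. Finally, $\Lambda\le\zeta^2/(n\omega T)$, so that condition holds when $\zeta^2\le nA$.

### C.2 LOWER BOUND

Take $\mu_i=\delta$ for all $i$. We use three ways of dividing the run into time segments and units. Within a segment, no query precedes a query of another unit.

| Segment | Unit | Number of segments $J$ | Queries per unit per segment, times $J$ |
|---|---|---|---|
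| whole run | whole system | $1$ | $Q=nGT$ |
| master round | cluster | $T$ | $Q=n_0GT$ |
| cluster round | draw | $\omega T$ | $Q=GT$ |

Within each unit and segment, order the queries by cluster round, then position of the draw, then cluster, then local iteration. Cut this list into consecutive blocks. A stage consists of the blocks that have the same segment and block index, and stages are ordered lexicographically. A query is then preceded, within its stage, only by queries of its own block.

*Noise.* Use the noise mask with $\varsigma=\sigma$ and blocks of $r=1+\lfloor\sigma^2/(256\delta^2)\rfloor$ queries. Each query sees at most $r-1$ observations of its stage, so the staging is admissible, also when $\sigma=0$. Here $\Gamma=\delta$ and $K\le J+Q\min\{1,256\delta^2/\sigma^2\}$. For each row of the table, Lemma 5 gives

$$\mathcal E\gtrsim\min\Big\{\frac AJ,\ \frac AQ+\sqrt{\frac{A\sigma^2}Q}\Big\}.\tag{8}$$

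*Sampling.* Let $\zeta>0$. Use the worker mask with blocks of $r$ draws and $a_i=32\delta\sqrt r$. This is admissible if no block contains more than $m_0/2$ draws of any one cluster.

In the first row, we may take any $r\le\min\{M\lfloor m_0/2\rfloor,b_gT\}$. In the second row, we may take any $r\le\min\{\lfloor m_0/2\rfloor,b_c\}$. For the corresponding pair $(b,P)$, this upper limit is at least $P/3$, and $K\le2bT/r$. Since $\Gamma\le33\delta\sqrt r$, Lemma 5 gives

$$\mathcal E\gtrsim\min\Big\{\frac{\zeta^2}r,\frac{A\sqrt r}{bT}\Big\}.$$

Choose $r=\lfloor(\zeta^2bT/A)^{2/3}\rfloor$, clipped to the permitted range of positive integers. In the third row, take $r=1$, so that $K=\omega T$. The three rows together give

$$\mathcal E\gtrsim S(b_g,P_g)+S(b_c,P_c)+\min\Big\{\zeta^2,\frac A{\omega T}\Big\}.\tag{9}$$

Add (7), the three bounds (8), and (9). Since $\min\{x,y+y'\}\le\min\{x,y\}+\min\{x,y'\}$, we obtain $\mathcal E\gtrsim\min\{A,\mathcal R\}$. ∎

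## D PROOF OF THEOREM 2

### D.1 UPPER BOUND

Apply Lemma 3 in master mode with $\mathcal J=\{0\}$ and

$$z=A/T+\chi^3\mathcal S+\min\{\lambda^{3/2}\mathcal N,\sqrt{A\bar\nu}\}.$$

*Condition (5).* Put $Z=\sum_iw_i\kappa_i^{-1/2}$. Let $l_i$ be the least nonnegative integer with $2^{l_i}\ge\kappa_i^{-1/2}/Z$. Then $\sum_iw_i2^{l_i}\le3$ and $l_i+1\le2\lambda$. Since $w_i^2/n_i=w_i/(m\kappa_i)$, the left side of (5) is

$$\lesssim\frac{A\sigma^2}{mGT}\sum_i\frac{w_i(l_i+1)^3}{\kappa_i2^{l_i}}\lesssim\frac{A\sigma^2}{mGT}\min\Big\{\lambda^3Z^2,\sum_i\frac{w_i}{\kappa_i}\Big\}=\min\{\lambda^3\mathcal N^2,A\bar\nu\}\le z^2 .$$

*Condition (4).* Let $u=A^2/(T^2z)$, so that $u\le z$. Since $z/\chi^3>\mathcal S$, some $u^\circ$ satisfies $V(u^\circ)+A^2/(T^2u^\circ)\le z/\chi^3$. Then $u\le u^\circ$, and hence $\chi^3V(u)\le z$.

Every $\tau_l$ is a power of two, so we index the $u_l$ by $\tau=\tau_l$. If $\tau\in\mathcal D_i$, then $q_l\le\log_2(2\tau)\le\log_2\rho_i$, so $\chi_{il}\le\chi$. These pairs $(i,\tau)$ contribute at most $\chi^3V(u)$ to (4).

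For the other pairs, let $\hat\tau_i=\max\mathcal D_i$, or $\hat\tau_i=1$ if $\mathcal D_i$ is empty. Write $\tau=2^k\hat\tau_i$. Since $\tau\le T$ and $\tau\notin\mathcal D_i$, we have $\rho_i<4\hat\tau_i$. The pair contributes at most

$$16\,\chi_{il}^3\,2^{-k}\,\frac{w_i^2}{b_i}\min\Big\{\hat\tau_iu_{2^k\hat\tau_i},\frac{\epsilon_i^2}{\hat\tau_i}\Big\}.$$

Moreover $q_l\le(1+k)\log_2(2\hat\tau_i)$. Thus $\chi_{il}\le\chi(1+k)^3$ if $\mathcal D_i\neq\emptyset$, and $\chi_{il}\le(1+k)^3$ otherwise.

For fixed $k$, the shifted allocation $(u_{2^k\tau})_\tau$ is feasible in the definition of $V(u)$. For clusters with empty $\mathcal D_i$, we use $\sum_iw_i^2/b_i\le1$. The total contribution of these pairs is therefore

$$\lesssim\sum_{k\ge0}(1+k)^92^{-k}\big(\chi^3V(u)+u\big)\lesssim z .$$

Lemma 3 now gives part (a).

### D.2 LOWER BOUND

The term $A/T$ follows from (7).

*The term $\mathcal S$.* If $V\equiv0$, then $\mathcal S=0$. Otherwise, since $V$ is continuous and nondecreasing, there is $u>0$ with $uV(u)=A^2/T^2$. Monotonicity gives $V(u)\le\mathcal S\le2V(u)$. Let $(u_\tau)$ attain $V(u)$.

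For $\tau\in\mathcal D_i$, in increasing order, define

$$a_{i\tau}^2=\min\Big\{\tau^2u_\tau,\ \epsilon_i^2-\sum_{\tau'<\tau}a_{i\tau'}^2\Big\},$$

and put $a_{i\tau}=0$ for other $\tau$. Then $\sum_\tau a_{i\tau}^2\le\epsilon_i^2$. Set $W_\tau=\sum_iw_i^2a_{i\tau}^2/(b_i\tau)$. We claim that

$$V(u)/3\le\sum_\tau W_\tau\le V(u).\tag{10}$$

The upper bound holds term by term. For the lower bound, fix $i$, and let $\tau^*$ be the first scale in $\mathcal D_i$ with $a_{i\tau}^2<\tau^2u_\tau$. Before $\tau^*$, or at all scales if there is none, we have $a_{i\tau}^2/\tau=\min\{\tau u_\tau,\epsilon_i^2/\tau\}$. At $\tau^*$ the budget $\epsilon_i^2$ is exhausted. The remaining terms therefore sum to at most $2\epsilon_i^2/\tau^*\le2\sum_\tau a_{i\tau}^2/\tau$. This proves (10).

For each $\tau$ with $W_\tau>0$, take the worker mask with amplitudes $a_{i\tau}$ and

$$\mu_{i\tau}=\frac{w_ia_{i\tau}^2}{32\,b_i\tau\sqrt{W_\tau}},\qquad\text{so that}\quad\delta_\tau=\frac{\sqrt{W_\tau}}{32}.$$

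Let each stage consist of $\tau$ master rounds, so that $K_\tau\le2T/\tau$. A cluster with $\mu_{i\tau}>0$ makes at most $b_i\tau\le m_i/2$ draws in a stage. The information is at most $\sum_i2b_i\tau\mu_{i\tau}^2/a_{i\tau}^2=1/512$, so the staging is admissible.

Since $\sqrt{W_\tau}\ge w_ia_{i\tau}/\sqrt{b_i\tau}$, we have $\mu_{i\tau}\le a_{i\tau}$. Hence $\Gamma_\tau\le2\tau\sqrt{u_\tau}$, and Cauchy–Schwarz gives

$$\sum_\tau K_\tau\delta_\tau\Gamma_\tau\lesssim T\sum_\tau\sqrt{u_\tau W_\tau}\le T\sqrt{uV(u)}=A .$$

Also $|\mu_{i\tau}-\delta_\tau|\le\delta_\tau/\min_iw_i$ and $\sum_\tau\delta_\tau^2\le\mathcal S$. The hypothesis on $\epsilon$ thus gives the last condition of Lemma 5. That lemma and (10) yield $\mathcal E\gtrsim\mathcal S$.

*The term $\mathcal N/\lambda$.* Let $\sigma>0$. Divide the clusters into at most $\lambda$ classes, within which the $\kappa_i$ differ by a factor of at most two. Take the class that contributes most to $\mathcal N$. Let $W$ be its total weight, $\kappa$ its largest sampling ratio, and $\nu=\sigma^2/(m\kappa GT)\le A$. Then $\delta^2:=W\sqrt{A\nu}$ satisfies $\mathcal N/(\sqrt2\lambda)\le\delta^2\le\mathcal N$.

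Use the noise mask with $\varsigma=\sigma$, with $\mu_i=\mu:=\delta/W$ in this class, and with $\mu_i=0$ elsewhere. Order all queries consistently with precedence. End a stage after every $1+\lfloor\sigma^2/(256\mu^2)\rfloor$ queries to the class. This staging is admissible.

The class makes at most $m\kappa WGT$ queries, so

$$K\delta\Gamma\le\delta\mu+\frac{256\,m\kappa WGT\,\delta\mu^3}{\sigma^2}=\sqrt{A\nu}+256A\lesssim A .$$

Finally, $|\mu_i-\delta|\le\delta/\min_iw_i\le\epsilon$. Lemma 5 gives $\mathcal E\gtrsim\mathcal N/\lambda$, which completes part (b). ∎
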